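\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_{k-1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
{\Large\textbf{Locally Optimal Designs on the $k$-dimensional Ball\\
for General Criteria and Intensity Functions}}\\[1ex]
{\large\textbf{with sharp bounds on the number of support points}}
\end{center}
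\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
Radloff and Schwabe showed that locally $D$-optimal designs on the
$k$-dimensional ball lie on two orbits in a class of non-linear models which
contains logit and probit regression. We extend this to all rotation invariant
criteria, under a weaker condition on the intensity function which is necessary
as well as sufficient. For Kiefer's criteria $\phi_p$, $-\infty<p\le0$, we prove
that the orbits and their weights are unique, characterize them, and determine
the smallest support size of an optimal design. It is $k+1$ or $k+2$. For an
arbitrary positive continuous intensity function, $k+3$ points suffice for every
invariant criterion and $3k-1$ points suffice for every criterion, whereas
Carath\'eodory's bound is quadratic in $k$. All these bounds are sharp in every
dimension $k\ge2$.

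\medskip
\noindent\textit{Key words and phrases:} Binary response models, complete class,
$k$-dimensional ball, Kiefer's criteria, minimal support.
\end{quotation}

\section{Introduction}

Radloff and Schwabe (2018a, 2018b, 2023) studied multiple regression on the unit
ball $\mathbb{B}_k$ when an observation at $\x$ has the information matrix
\[
\lambda\big(\f(\x)^\top\boldsymbol\beta\big)\,\f(\x)\f(\x)^\top,\qquad
\f(\x)=(1,x_1,\dots,x_k)^\top .
\]
If the slope vector is not zero, a rotation turns the linear predictor into
\begin{equation}\label{pred}
\beta_0+\beta_1x_1\qquad\text{with }\beta_1>0 .
\end{equation}
We write $U=1/\lambda$, $q(t)=\lambda(\beta_0+\beta_1t)$ and $u=1/q$. Their
results use the following conditions on the intensity function $\lambda$.
\begin{itemize}
\item[(A1)] $\lambda>0$ and $\lambda\in C^2(\R)$.
\item[(A2)] $\lambda'>0$.
\item[(A3)] $U''$ is injective.
\item[(A4)] $\log\lambda$ is concave.
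\item[(A5)] $U(z)/z^2\to\infty$ as $z\to\infty$.
\end{itemize}
Their first paper assumes (A1)--(A3), which covers Poisson regression. For binary
response, (A2) is replaced by unimodality of $\lambda$, called (A2$'$), and (A3)
by injectivity of $U''$ on either side of the mode, called (A3$'$). For $k\ge2$
the main result of the second paper can be summarized as follows.

\begin{theorem}[Radloff and Schwabe, 2018b]\label{old}
Under (A1), (A2$'$), (A3$'$) and (A5), the $x_1$-marginal of a locally
$D$-optimal design has two support points. If the mode of $q$ lies outside
$[-1,1]$, one of them is $1$ or $-1$ and has weight $1/(k+1)$, and the other
solves a scalar equation. Otherwise the marginal either has this form or solves
a system of three equations.
\end{theorem}

Radloff and Schwabe (2023) state this theorem with the break point in (A3$'$)
allowed to differ from the mode. For symmetric $\lambda$ they reduce the system
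to one equation, whose solution is unique under (A4). They also construct
$D$-optimal designs with $k+1$ points when the marginal weights are multiples of
$1/(k+1)$. They leave open whether $k+1$ points can be optimal for other weights,
and what happens under other criteria. For $k=1$, other criteria were treated by
Biedermann et al.\ (2006) and Yang and Stufken (2009). Admissibility in models
with several factors is discussed by Dette et al.\ (2020).

Throughout this paper $k\ge2$. We work with the condition
\begin{itemize}
\item[(A6)] $U''(s)<\max\{U''(r),U''(t)\}$ whenever $r<s<t$.
\end{itemize}
It says that $U''$ strictly decreases up to some $c\in[-\infty,\infty]$ and
strictly increases afterwards. It follows from (A3). It also follows from (A3$'$)
and (A5), since (A5) prevents $U''$ from decreasing on a right half-line.

In Section~3 we show that (A6) is exactly the condition under which optimal
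designs lie on at most two orbits for all invariant criteria. We then determine
these orbits for the $D$-criterion, including uniqueness, without assuming that
$\lambda$ is symmetric, unimodal or log-concave. Sections~4 and~5 give the
following numbers of support points. Each is sufficient for an optimal design,
and none can be lowered for any $k\ge2$.
\begin{center}
\begin{tabular}{llc}
intensity function & criterion & support points\\ \hline
(A1), (A3) & invariant & $k+1$\\
(A1), (A6) & invariant & $k+2$\\
positive and continuous & invariant & $k+3$\\
positive and continuous & arbitrary & $3k-1$
\end{tabular}
\end{center}

\section{Model Description, Criteria, and Invariance}

The intensity function is always positive and continuous, and the predictor is
\eqref{pred}. A design $\xi$ is a probability measure on $\mathbb{B}_k$, with
information matrix $M(\xi)=\int q(x_1)\f\f^\top\D\xi$.

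\begin{notation}
We write $\x=(t,\y)$ with $t=x_1$ and $\y\in\R^{k-1}$. The \emph{orbit} at $t$ is
the set of points of the unit sphere $\Sp$ with first coordinate $t$. The
\emph{marginal} $\xi_1$ of $\xi$ is the distribution of $t$, and
$\xi_1\otimes\overline\eta$ is the design on $\Sp$ with marginal $\xi_1$ which is
uniform on each orbit. Matrices are compared in the Loewner order, and $\I$ is an
identity matrix. A \emph{quadratic} is a polynomial of degree at most two. The
\emph{moments} of a measure are its integrals of quadratics.
\end{notation}

A \emph{criterion} $\phi$ is an information function in the sense of Pukelsheim
(1993). Thus it is a non-negative, concave, positively homogeneous, upper
semicontinuous function on the non-negative definite matrices, and not
identically zero. It is then monotone, and positive on regular matrices. A design
is (locally) optimal if it maximizes $\phi(M(\xi))$. Optimal designs exist by
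compactness.

We call $\phi$ \emph{invariant} if $\phi(GMG^\top)=\phi(M)$ for all
$G=\diag(\I_2,R)$ with $R$ orthogonal. Kiefer's criteria
$\phi_p(M)=(\tr M^p/(k+1))^{1/p}$, $-\infty\le p\le1$, are invariant. They include
the $A$-criterion ($p=-1$) and, as limits, the $D$-criterion ($p=0$) and the
$E$-criterion ($p=-\infty$). Their versions for the slope parameters alone are
invariant too.

For a marginal $\xi_1$ put $m_j=\int t^jq(t)\D\xi_1$ and $m=(m_0,m_1,m_2)$. Then
\[
M(\xi_1\otimes\overline\eta)=H(m):=
\diag\left(\begin{pmatrix}m_0&m_1\\m_1&m_2\end{pmatrix},\
\frac{m_0-m_2}{k-1}\,\I_{k-1}\right).
\]
We call $\xi_1$ \emph{regular} if this matrix is regular. This fails only if
$\xi_1$ is concentrated on one point or on $\{-1,1\}$. The first lemma is the
reduction used by Radloff and Schwabe (2018a) for the $D$-criterion.

\begin{lemma}\label{sphere}
For every design $\xi$ there is a design $\xi'$ on $\Sp$ with the same marginal
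and $M(\xi')\ge M(\xi)$. If $\phi$ is invariant, then
$\phi(M(\xi))\le\phi(M(\xi_1\otimes\overline\eta))$.
\end{lemma}

\begin{proof}
Every inner point is a convex combination of two points of the orbit at the same
$t$. Splitting its mass accordingly adds a non-negative definite matrix to $M$.
The average of $GM(\xi')G^\top$ over all signed permutation matrices $R$ is
$H(m)$, and $\phi$ is concave.
\end{proof}

For invariant $\phi$ we call $\xi_1$ an \emph{optimal marginal} if
$\xi_1\otimes\overline\eta$ is optimal. By Lemma~\ref{sphere} these are exactly
the marginals of optimal designs. The next two lemmas are versions of the
classical supporting hyperplane argument for admissibility (Karlin and Studden,
1966). We use Luk\'acs' theorem (Szeg\H{o}, 1975, Theorem~1.21.1): a quadratic
$P\ge0$ on $[-1,1]$ has the form $(a+bt)^2+\gamma(1-t^2)$ with $\gamma\ge0$. Hence
\begin{equation}\label{luk}
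P(t)=\f(\x)^\top N\f(\x)\ \text{ on }\Sp,\qquad
N=\diag(N_2,\gamma\I_{k-1})\ge0 .
\end{equation}
If $P>0$ on $[-1,1]$, then $N$ can be chosen positive definite: represent
$P-2\delta$ for a small $\delta>0$ and add $\delta\I$.

\begin{lemma}\label{dual}
A marginal $\xi_1$ is optimal for some invariant criterion if and only if there
is a quadratic $P$ with $0\le P\le u$ on $[-1,1]$ and $P=u$ on the support of
$\xi_1$.
\end{lemma}

\begin{proof}
Let $\xi_1$ be optimal, with matrix $H(m^*)$. For $m\in\R^3$ put
\[
V(m)=\inf\Big\{\int u\D\nu:\ H\Big(\int(1,t,t^2)\D\nu\Big)\ge H(m)\Big\},
\]
where $\nu$ runs through the finite measures on $[-1,1]$. The function $V$ is
finite and sublinear, and $\nu=q\xi_1$ shows $V(m^*)\le1$. If a feasible $\nu$ had
$\kappa=\int u\D\nu<1$, the marginal $u\nu/\kappa$ would have a matrix
$\ge H(m^*)/\kappa$ and would be better than $\xi_1$. So $V(m^*)=1$.

By the Hahn--Banach theorem there is a linear $\ell\le V$ with $\ell(m^*)=1$. Put
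$P(t)=\ell(1,t,t^2)$. The point mass at $t$ gives $P(t)\le u(t)$, and the zero
measure gives $-P(t)\le V(-1,-t,-t^2)=0$. Finally $\int Pq\D\xi_1=1$ forces $P=u$
on the support.

Conversely, given $P$, take $N$ from \eqref{luk} and $\phi(M)=\tr(NM)$. Every
design has value at most $1$, and $\xi_1\otimes\overline\eta$ has value $1$.
\end{proof}

\begin{lemma}\label{expose}
Let $N$ be positive definite with $\f^\top N\f\le u(t)$ on $\Sp$, and let
$Z\subset\Sp$ be the set where equality holds. Let $M_0$ be a regular information
matrix of a design on $Z$, and let $\phi(M)$ be the smallest eigenvalue of
$M_0^{-1}M$. Then the optimal designs for $\phi$ are exactly the designs on $Z$
with information matrix $M_0$.
\end{lemma}

\begin{proof}
By strict convexity in $\y$, we have $\f^\top N\f<u(t)$ inside the ball. An
optimal $\xi$ satisfies $M(\xi)\ge M_0$, so
$1\ge\tr(NM(\xi))\ge\tr(NM_0)=1$. Equality in the first place means that $\xi$ is
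concentrated on $Z$. Equality in the second means $M(\xi)=M_0$. The converse
follows.
\end{proof}

\section{Designs on Two Orbits}

Assume (A1). The positions of the orbits are governed by the error of the
trapezoidal rule for $u'$. For $t_1>t_2$ put
\begin{align*}
\Delta(t_1,t_2)&=\frac{t_1-t_2}{2}\big(u'(t_1)+u'(t_2)\big)
-\big(u(t_1)-u(t_2)\big)\\
&=\int_{t_2}^{t_1}\Big(t-\frac{t_1+t_2}{2}\Big)u''(t)\D t .
\end{align*}
We call $(t_1,t_2)$ a \emph{contact pair} if it is of one of the following types.
\begin{itemize}
\item[a)] $-1<t_2<t_1=1$ and $\Delta(t_1,t_2)\le0$.
\item[b)] $-1=t_2<t_1<1$ and $\Delta(t_1,t_2)\ge0$.
\item[c)] $-1<t_2<t_1<1$ and $\Delta(t_1,t_2)=0$.
\end{itemize}
Subtracting a quadratic from $u$ does not change $\Delta$. So if $P$ is a
quadratic and $v=u-P$ vanishes at $t_1$ and $t_2$, then
\begin{equation}\label{trap}
\Delta(t_1,t_2)=\frac{t_1-t_2}{2}\big(v'(t_1)+v'(t_2)\big).
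\end{equation}
The \emph{interpolant} of a contact pair is the quadratic which equals $u$ at
both points and is tangent to $u$ at a point of the pair in $(-1,1)$. For type c),
\eqref{trap} shows that it is tangent at both.

The counting of zeros in part (i) of the next lemma follows Biedermann et al.\
(2006) and Konstantinou et al.\ (2014). Part (ii) will show that the first order
conditions are sufficient.

\begin{lemma}\label{contact}
Assume (A1) and (A6).
\begin{itemize}
\item[(i)] A quadratic $P\le u$ on $[-1,1]$ meets $u$ in at most two points of
$[-1,1]$. If there are two, they are $\pm1$ or form a contact pair with
interpolant $P$.
\item[(ii)] The interpolant $P$ of a contact pair satisfies $P<u$ on
$[-1,1]\setminus\{t_1,t_2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v=u-P$. Then $v''$ satisfies the inequality in (A6).

(i) Suppose that $v$ has zeros $r<s<t$. Then $v'(s)=0$ and $v''(s)\ge0$. By
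Taylor's formula at $s$, the function $v''$ has a zero in $(r,s)$ and one in
$(s,t)$. So (A6) gives $v''(s)<0$, a contradiction. The second claim follows from
\eqref{trap}, because $v'=0$ at an inner zero, $v'\le0$ at a zero at $1$, and
$v'\ge0$ at a zero at $-1$.

(ii) After a reflection we may assume type a) or c). Then $v'(t_2)=0$ and
$v'(t_1)\le0$, with equality for type c). Choose $s\in(t_2,t_1)$ with $v'(s)=0$,
and $r_1\in(t_2,s)$ with $v''(r_1)=0$. Somewhere in $(s,t_1)$ we have $v''\le0$.
Let $r_2$ be the largest point of $[-1,1]$ with $v''\le0$. By (A6), $v''$ is
positive on $[-1,r_1)$, negative on $(r_1,r_2)$ and positive on $(r_2,1]$. Strict
convexity gives $v>0$ on $[-1,r_1]\setminus\{t_2\}$.

If $r_2\ge t_1$, concavity gives $v>0$ on $[r_1,t_1)$ and $v'(t_1)<0$. Then the
type is a), so $t_1=1$ and we are done. If $r_2<t_1$, strict convexity gives
$v(t)>v'(t_1)(t-t_1)\ge0$ on $[r_2,1]\setminus\{t_1\}$. Concavity then gives $v>0$
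on $[r_1,r_2]$.
\end{proof}

\begin{theorem}\label{two}
Under (A1) the following are equivalent.
\begin{itemize}
\item[(i)] Condition (A6) holds.
\item[(ii)] For all $\beta_0$, all $\beta_1>0$ and all invariant criteria, every
optimal marginal has at most two support points.
\end{itemize}
In this case a regular marginal is optimal for some invariant criterion if and
only if its support is a contact pair whose interpolant is non-negative on
$[-1,1]$.

If (A6) fails and $U$ is not a quadratic on any interval, then for some
parameter and some invariant criterion the optimal marginal is unique and has
three support points.
\end{theorem}

\begin{proof}
Under (A6), statement (ii) and the characterization follow from
Lemmas~\ref{dual} and~\ref{contact}. Now let (A6) fail. If $U$ is a quadratic on
an interval, choose the parameter so that $[\beta_0-\beta_1,\beta_0+\beta_1]$ lies
in it. Then (ii) fails by Lemma~\ref{dual} with $P=u$.

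Otherwise take a compact interval $J$ on which $U''$ attains its maximum at an
inner point $z_0$. Let $T$ be the Taylor quadratic of $U$ at $z_0$. Then
$T(z)-U(z)=\rho(z)(z-z_0)^2$ with
\[
\rho(z)=\int_0^1(1-\theta)\big(U''(z_0)-U''(z_0+\theta(z-z_0))\big)\D\theta .
\]
The function $\rho$ is continuous, zero at $z_0$ and positive elsewhere on $J$.
For small $\varepsilon>0$ let $z_-<z_0<z_+$ be the points nearest to $z_0$ with
$\rho=\varepsilon$. On $[z_-,z_+]$ the quadratic $T-\varepsilon(z-z_0)^2$ lies
below $U$ and meets it exactly at $z_-,z_0,z_+$. It is at least
$U-\varepsilon(z-z_0)^2$, hence positive for small $\varepsilon$.

Choose $\beta_0\pm\beta_1=z_\pm$ and represent this quadratic by \eqref{luk} with
$N$ positive definite. Apply Lemma~\ref{expose} with
$M_0=M(\xi_1\otimes\overline\eta)$, where $\xi_1$ gives weight $1/3$ to each of
the three points. The resulting criterion is invariant. Every optimal marginal
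is concentrated on these points and has the same $m_0,m_1,m_2$ as $\xi_1$, so it
equals $\xi_1$.
\end{proof}

Let $\Delta_U$ be defined like $\Delta$, with $U$ in place of $u$. Then
$\Delta(t_1,t_2)=\Delta_U(z_1,z_2)$ for $z_i=\beta_0+\beta_1t_i$.

\begin{lemma}\label{mono}
Assume (A1) and (A6). Let $z_1>z_2$ and $z_1'>z_2'$ be two different pairs with
$z_i'\ge z_i$ for $i=1,2$. If $\Delta_U(z_1,z_2)\ge0$, then
$\Delta_U(z_1',z_2')>0$.
\end{lemma}

\begin{proof}
By considering the segment between the pairs, it suffices to show that both
partial derivatives of $\Delta_U$ are positive at each zero $(z_1,z_2)$. Let $a$
be the mean of $U''$ over $[z_2,z_1]$. For every $z^*$,
\[
\Delta_U=\int_{z_2}^{z_1}(z-z^*)\big(U''(z)-a\big)\D z,\qquad
\frac{\partial\Delta_U}{\partial z_i}=\frac{z_1-z_2}{2}\big(U''(z_i)-a\big).
\]
Suppose $U''(z_2)\le a$, and let $z^*$ be the largest point of $[z_2,z_1]$ with
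$U''\le a$. By (A6) the integrand is positive except at $z_2$ and $z^*$, so
$\Delta_U>0$. In the same way $U''(z_1)\le a$ gives $\Delta_U<0$.
\end{proof}

Hence the zeros of $\Delta_U$ form the graph of a strictly decreasing function
$z_2=\sigma(z_1)$. The predictor values of two inner orbits of an optimal design
are always linked by $\sigma$, whatever the dimension, the parameter and the
invariant criterion. If $\lambda$ is symmetric about $c$, then $\sigma(z)=2c-z$.
This symmetry was observed for the $D$-criterion by Radloff and Schwabe (2018b)
and treated in their 2023 paper. It thus holds for every invariant criterion.

Now let $-\infty<p\le0$. For a regular marginal $\xi_1$ with matrix $H$ define the
quadratic $P_p$ by
\[
P_p(t)=\f(\x)^\top H^{p-1}\f(\x)\,/\tr H^p\qquad(\x\in\Sp).
\]
By the equivalence theorem (Pukelsheim, 1993, Section~7.20), $\xi_1$ is
$\phi_p$-optimal if and only if $P_p\le u$ on $[-1,1]$, and then $P_p=u$ on its
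support. The optimal information matrix is regular, and it is unique because
$\tr M^p$ (for $p<0$) and $-\log\det M$ are strictly convex.

\begin{theorem}\label{kiefer}
Assume (A1) and (A6), and let $-\infty<p\le0$.
\begin{itemize}
\item[(i)] The $\phi_p$-optimal marginal is unique. It is the only marginal whose
support is a contact pair with interpolant $P_p$.
\item[(ii)] The following three problems together have exactly one solution. It
gives the support points $t_1>t_2$ and the weights $w_1,w_2$ of the $D$-optimal
marginal.
\begin{itemize}
\item[a)] $t_1=1$, $w_1=\frac1{k+1}$, $w_2=\frac k{k+1}$, and $t_2\in(-1,1)$
satisfies
\[
\frac{q'(t_2)}{q(t_2)}=\frac{2(1+kt_2)}{k(1-t_2^2)},\qquad\Delta(1,t_2)\le0 .
\]
\item[b)] $t_2=-1$, $w_1=\frac k{k+1}$, $w_2=\frac1{k+1}$, and $t_1\in(-1,1)$
satisfies
\[
\frac{q'(t_1)}{q(t_1)}=\frac{2(kt_1-1)}{k(1-t_1^2)},\qquad\Delta(t_1,-1)\ge0 .
\]
\item[c)] $-1<t_2<t_1<1$, $\Delta(t_1,t_2)=0$, and the numbers
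\[
w_i=\frac1{(k+1)\big(1-\tau q(t_i)(1-t_i^2)\big)},\qquad
\tau=\frac{u(t_2)+\frac12(t_1-t_2)u'(t_2)}{1-t_1t_2},
\]
are positive and satisfy $w_1+w_2=1$.
\end{itemize}
\item[(iii)] Suppose also that (A4) holds and that $U''$ has its minimum at a
finite $c$. For each $\beta_1>0$ there are numbers
$c-\beta_1<\beta_0^-<\beta_0^+<c+\beta_1$ such that case a) occurs for
$\beta_0\le\beta_0^-$, case b) for $\beta_0\ge\beta_0^+$, and case c) in between.
They are the unique values of $\beta_0$ at which a) and b), respectively, hold
with $\Delta=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The characterization follows from the equivalence theorem and
Lemma~\ref{contact}. The optimal matrix determines $P_p$ and hence the support.
Its entries $m_0,m_1$ then determine the weights.

(ii) For a marginal on a contact pair put $\omega_i=(k+1)w_i$ and
\begin{equation}\label{tau}
B=\sum_{i=1}^2w_iq(t_i)(1-t_i^2),\qquad \tau=\frac{k-1}{(k+1)B}.
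\end{equation}
Inverting $H$ gives
\[
P_0(t)=\frac{u(t_1)}{\omega_1}\,\frac{(t-t_2)^2}{(t_1-t_2)^2}
+\frac{u(t_2)}{\omega_2}\,\frac{(t-t_1)^2}{(t_1-t_2)^2}+\tau(1-t^2).
\]
So $P_0=u$ at both points if and only if
\begin{equation}\label{val}
1/\omega_i=1-\tau q(t_i)(1-t_i^2),\qquad i=1,2 .
\end{equation}
Moreover $P_0'(t_2)=-2u(t_2)/(\omega_2(t_1-t_2))-2\tau t_2$. Given \eqref{val},
this equals $u'(t_2)$ if and only if
\begin{equation}\label{tan}
\tau(1-t_1t_2)=u(t_2)+\tfrac12(t_1-t_2)u'(t_2).
\end{equation}

For type a), \eqref{val} is equivalent to $\omega_1=1$, $\omega_2=k$. Then
$\tau=(k-1)u(t_2)/(k(1-t_2^2))$, and \eqref{tan} becomes the equation in a).
Type b) follows by reflection. For type c), \eqref{val} and \eqref{tan} are the
stated formulas. Conversely, a solution of c) satisfies
$(k+1)\tau B=\sum_i(\omega_i-1)=k-1$, so its $\tau$ is the one in \eqref{tau}.
Thus the solutions of a), b), c) are exactly the marginals described in (i).

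(iii) The right-hand side of the equation in a) equals
$\frac{k+1}{k(1-t_2)}-\frac{k-1}{k(1+t_2)}$, which increases strictly from
$-\infty$ to $\infty$. The left-hand side is a non-increasing function of
$z_2=\beta_0+\beta_1t_2$. So the equation has a unique root $t_2$, continuous in
$\beta_0$. Moreover $z_2$ is non-decreasing in $\beta_0$. Indeed, a larger
$\beta_0$ with a smaller $z_2$ would have a smaller $t_2$, which lowers the
right-hand side but not the left.

By the integral formula, $\Delta_U(\beta_0+\beta_1,z_2)$ is negative for
$\beta_0\le c-\beta_1$ and positive for $\beta_0\ge c+\beta_1$. By
Lemma~\ref{mono} it has exactly one zero $\beta_0^-$. So a) occurs exactly for
$\beta_0\le\beta_0^-$. Reflection gives $\beta_0^+$, and $\beta_0^-<\beta_0^+$
because a) and b) exclude each other.
\end{proof}

Since $\sigma$ determines $t_2$ from $t_1$, case c) is one equation in one
unknown, also for asymmetric $\lambda$.

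The usual binary response models are covered, because
\begin{gather*}
U_{\rm logit}(z)=2+e^z+e^{-z},\qquad
U_{\rm cloglog}(z)=\sum_{n\ge1}\frac{e^{(n-2)z}}{n!},\\
U_{\rm probit}(z)=\int_0^\infty\!\!\int_0^\infty
e^{(r-s)z-(r^2+s^2)/2}\D r\D s .
\end{gather*}
The last formula is the product of the Mills ratios at $z$ and $-z$. Each of
these functions is a positive mixture of exponentials. Hence $U''$ is strictly
convex and $\log U$ is convex, which gives (A6) and (A4).

For the logit model with $k=3$ and $\beta_1=1$, the threshold is
$\beta_0^-=r-1$, where $r\in(0,1)$ solves $\tanh(r/2)=(2-3r)/(3r(1-r))$. This
gives $\beta_0^\pm\approx\pm0.403$, in agreement with the numerical finding of
Radloff and Schwabe (2018b).

\section{Minimal Support for Invariant Criteria}

We now replace the orbits by few points. The first lemma is a case of the
rank-one decomposition of Sturm and Zhang (2003); see also Fialkow and Nie
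(2010). We include its short proof.

\begin{lemma}\label{sz}
Let $S\ge0$ have rank $r$ and let $\|\bmu\|^2+\tr S=s^2$. On the sphere of radius
$s$ about the origin there is a distribution with mean $\bmu$, covariance matrix
$S$ and at most $r+1$ atoms.
\end{lemma}

\begin{proof}
We may assume $s>0$. Write
\[
\begin{pmatrix}1&\bmu^\top\\ \bmu&S+\bmu\bmu^\top\end{pmatrix}
=\sum_{i=0}^rv_iv_i^\top,\qquad J=\diag(s^2,-\I).
\]
The numbers $v_i^\top Jv_i$ sum to zero. If they are not all zero, two have
opposite signs. Replace the two vectors $v,v'$ by $v\cos\theta+v'\sin\theta$ and
$v'\cos\theta-v\sin\theta$. This preserves the matrix, and for a suitable
$\theta$ the first number vanishes. After at most $r$ steps all vanish. Then each
$v_i$ is a multiple of some $(1,\y_i^\top)^\top$ with $\|\y_i\|=s$.
\end{proof}

\begin{lemma}\label{few}
Let $\nu$ be a finite measure on $L\le3$ orbits of $\Sp$. There is a measure on
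$\Sp$ with the same marginal, the same moments and at most $k+L$ atoms. If $L=2$
and one orbit is a pole $t=\pm1$, then $k+1$ atoms suffice.
\end{lemma}

\begin{proof}
Let the orbit at $t_i$ have mass $a_i>0$, and let $\bmu_i$ be the conditional mean
of $\y$ on it. Put
\[
C=\int\y\y^\top\D\nu-\sum_ia_i\bmu_i\bmu_i^\top\ge0,\qquad
d_i=a_i\big(1-t_i^2-\|\bmu_i\|^2\big)\ge0 .
\]
Then $\tr C=\sum_id_i$. Let $L'$ be the number of positive $d_i$. If $L'=0$, then
$\nu$ has $L$ atoms.

Otherwise lay the positive eigenvalues of $C$ end to end as intervals, and cut
their union into consecutive pieces of lengths $d_i$. Let $C_i$ have the
eigenvectors of $C$, with the overlaps with the $i$th piece as eigenvalues. Then
\[
\sum_iC_i=C,\qquad\tr C_i=d_i,\qquad\sum_i\rank C_i\le\rank C+L'-1 .
\]
Apply Lemma~\ref{sz} on the $i$th orbit with $\bmu_i$ and $C_i/a_i$. This
preserves the marginal and the moments, and uses at most $\rank C+L'+L-1$ atoms.
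All claims follow, unless $L=L'=3$ and $C$ is regular.

In that case choose $(\gamma_1,\gamma_2,\gamma_3)\ne0$ with
$\sum a_i\gamma_i=\sum a_it_i\gamma_i=0$, and a unit vector $\boldsymbol e$.
Replace $\bmu_i$ by $\bmu_i+\theta\gamma_i\boldsymbol e$ in the definitions of $C$
and $d_i$. This preserves $\sum a_i\bmu_i$, $\sum a_it_i\bmu_i$ and the identity
$\tr C=\sum d_i$. Increase $\theta$ from $0$ until $C$ becomes singular or some
$d_i$ vanishes. The construction then gives the same moments with at most $k+3$
atoms.
\end{proof}

\begin{theorem}\label{support}
Let the criterion be invariant.
\begin{itemize}
\item[(i)] There is an optimal design with at most $k+3$ support points. Under
(A1) and (A6) there is one with at most $k+2$, and under (A1) and (A3) one with
at most $k+1$.
\item[(ii)] Assume (A1) and (A6), and let $-\infty<p\le0$. For the
$\phi_p$-optimal marginal and $B$ as in \eqref{tau}, put
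\[
h_i=1+(k-1)\,w_iq(t_i)(1-t_i^2)/B .
\]
The smallest support size of a $\phi_p$-optimal design is
$\lceil h_1\rceil+\lceil h_2\rceil$. This is $k+1$ if $h_1$ is an integer and
$k+2$ otherwise. For the $D$-criterion, $h_i=(k+1)w_i$.
\item[(iii)] For every $k\ge2$, the three bounds in (i) are sharp for the
$D$-criterion.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take an optimal marginal $\xi_1$ and $P$ from Lemma~\ref{dual}. By
Carath\'eodory's theorem for cones, some measure $\nu$ on at most three support
points of $\xi_1$ has the same moments as $q\xi_1$. Since
$\int u\D\nu=\int P\D\nu=1$, the measure $u\nu$ is again an optimal marginal. So
we may assume that $\xi_1$ has at most three points.

Under (A6) it has at most two. Under (A3) the function $\Delta$ has no zero, so
if there are two points, one is a pole. Now apply Lemma~\ref{few} to
$q\cdot(\xi_1\otimes\overline\eta)$ and multiply the result by $u$.

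(ii) In this application of Lemma~\ref{few} we have $\bmu_i=0$,
$C=\frac B{k-1}\I$ and $d_i=\frac B{k-1}(h_i-1)$. Hence
$\rank C_i=\lceil h_i-1\rceil$, and $\lceil h_i\rceil$ points suffice on the $i$th
orbit.

Conversely, every optimal design has the same matrix $H$ and the same marginal.
It is concentrated on $\Sp$, since $H$ determines
$\int q\,(1-\|\x\|^2)\D\xi=0$. An atom of weight $w$ at $\x$ satisfies
$wq\f\f^\top\le H$, that is, $wq\f^\top H^{-1}\f\le1$. Over the $i$th orbit these
numbers sum to $w_iq(t_i)\f^\top H^{-1}\f=h_i$. So this orbit carries at least
$\lceil h_i\rceil$ points. Finally $h_1+h_2=k+1$, and for the $D$-criterion
$q\f^\top H^{-1}\f=k+1$ on the support.

(iii) A regular information matrix needs $k+1$ points. In the logit model the
$D$-optimal marginal depends continuously on $\beta_0$, by uniqueness and
compactness. By Theorem~\ref{kiefer}, $(k+1)w_1$ therefore takes every value
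between $1$ and $k$, and $k+2$ points are needed whenever it is not an integer.

For $k+3$ take $\beta_0=0$, $\beta_1=1$ and
\[
u(t)=1+t^2(t^2-s^2)^2,\qquad s^2=\frac{3(k+1)}{8k}.
\]
Give weight $4/(3(k+1))$ to each of $\pm s$ and the remaining weight to $0$. Then
$H=\diag(1,\frac1k,\dots,\frac1k)$ and $P_0=1\le u$, with equality only at these
three points. So this marginal is $D$-optimal, and $H$ determines it. The count
in (ii) shows that an optimal design needs at least
$2\lceil4/3\rceil+\lceil k-5/3\rceil=k+3$ points.
\end{proof}

Radloff and Schwabe (2023) constructed $D$-optimal designs with $k+1$ points, on
two orthogonal simplices, when $(k+1)w_1$ is an integer. Part (ii) shows that
such designs exist in no other case, and that one more point always suffices.

As an example take the logit model with $k=3$, $\beta_0=0.1$ and $\beta_1=1$, for
which Radloff and Schwabe (2018b) gave a nearly optimal design with seven points.
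Case c) gives $t_1\approx0.424$, $t_2\approx-0.624$ and $w_2\approx0.430$. (That
paper lists this weight at the upper orbit.) Hence $h_1\approx2.28$ and
$h_2\approx1.72$, and the minimum is five points. Up to rounding, an optimal
design is the following.
\begin{center}
\begin{tabular}{l|ccc}
points & $(0.424,\,0,\,0.906)$ & $(0.424,\,\pm0.884,\,-0.199)$
& $(-0.624,\,0,\,\pm0.782)$\\ \hline
weight of each & $0.103$ & $0.234$ & $0.215$
\end{tabular}
\end{center}

\section{Minimal Support for Arbitrary Criteria}

Without invariance of the criterion there is no reduction to the marginal. The
symmetry of the intensity can still be used. It forces the support into the
common zero set of many quadratics, and this lowers the dimension in
Carath\'eodory's theorem.

\begin{theorem}\label{general}
\leavevmode
\begin{itemize}
\item[(i)] Let $\lambda$ be positive and continuous. For every design $\xi$ there
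is a design $\xi'$ with at most $3k-1$ support points and $M(\xi')\ge M(\xi)$. In
particular, every criterion has an optimal design with at most $3k-1$ points.
\item[(ii)] For every $k\ge2$ there are an intensity function satisfying (A1),
(A5) and (A6), a parameter and a criterion for which the optimal design is unique
and has $3k-1$ support points.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
\emph{Step 1: a moment problem.} By Lemma~\ref{sphere} and Carath\'eodory's
theorem we may assume that $\xi$ is concentrated on the union $X$ of the orbits
at a finite set $T\subset[-1,1]$. Call $\int u\D\nu$ the \emph{cost} of a measure
$\nu$. We prove the following claim for every function $u$ on $T$ and every
finite measure $\nu$ on $X$:
\begin{quote}
Some measure $\nu'$ on $X$ with at most $3k-1$ atoms has the same moments as
$\nu$ and no larger cost.
\end{quote}
For $\nu=q\xi$ the measure $\nu'$ has a cost $\kappa\in(0,1]$, and
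$\xi'=u\nu'/\kappa$ has the matrix $M(\xi)/\kappa$. So the claim implies (i).

Measures on $X$ with bounded mass and at most $3k-1$ atoms form a weakly compact
set. Hence the claim passes to limits in $u$ and $\nu$, and we may make two
assumptions. First, no quadratic in $t$ agrees with $u$ at four points of $T$.
Second, the moment vector of $\nu$ lies in the relative interior of the cone of
all moment vectors of measures on $X$. The latter is achieved by adding a small
multiple of a measure with this property.

The minimal cost for given moments is attained. It is a convex, positively
homogeneous function on the cone, so it has a linear minorant which is exact at
the moments of $\nu$. This minorant is integration of a quadratic
\[
Q(t,\y)=P(t)+2(\bb+t\bd)^\top\y+\y^\top A\y,\qquad A=A^\top,
\]
with $Q\le u$ on $X$. Replacing $\nu$ by a minimizer, we may assume that $\nu$ is
concentrated on $Z=\{\x\in X:Q(\x)=u(t)\}$. The cost of a measure on $Z$ is
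determined by its moments.

\emph{Step 2: the set $Z$.} Let $\alpha$ be the largest eigenvalue of $A$. A point
$(t,\y)\in Z$ maximizes $Q$ on its orbit. If $\y\ne0$, there is therefore a $\mu$
with
\begin{equation}\label{lag}
(\mu\I-A)\y=\bb+t\bd,\qquad\mu\ge\alpha .
\end{equation}
These conditions are familiar from the trust region problem (Mor\'e and Sorensen,
1983). The equation is Lagrange's. It implies
\begin{equation}\label{diff}
Q(t,\y)-Q(t,\tilde\y)=(\tilde\y-\y)^\top(\mu\I-A)(\tilde\y-\y)
\qquad\text{for }\|\tilde\y\|=\|\y\| .
\end{equation}
The multiples of the vectors $\tilde\y-\y$ are dense in $\R^{k-1}$, which gives
$\mu\ge\alpha$.

Let $F$ be the smallest $A$-invariant subspace containing $\bb$ and $\bd$. Put
$E=F^\perp\cap\ker(\alpha\I-A)$ and $e=\dim E$. By \eqref{lag}, the component
$\y'$ of $\y$ in $F^\perp$ satisfies $A\y'=\mu\y'$. Thus $\y\in F\oplus E$ at every
point of $Z$, and $\mu=\alpha$ whenever $\y\notin F$.

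\emph{Step 3: a dimension count.} Let $Y\supset F$ be an $A$-invariant subspace
of dimension $n\le\dim F+1$, and put $Z_Y=\{(t,\y)\in Z:\y\in Y\}$. For every
skew-symmetric map $\Omega$ of $Y$, the quadratic
\[
R_\Omega(t,\y)=(A\y+\bb+t\bd)^\top\Omega\y
\]
on $\R\times Y$ vanishes on $Z_Y$, by \eqref{lag}.

The map $\Omega\mapsto R_\Omega$ is injective. Indeed, $R_\Omega=0$ gives
$\Omega\bb=\Omega\bd=0$ and $A\Omega=\Omega A$ on $Y$. Then $\ker\Omega$ is
$A$-invariant and contains $F$, so $\rank\Omega\le1$. A skew-symmetric map has
even rank, and hence $\Omega=0$.

The quadratic $1-t^2-\|\y\|^2$ also vanishes on $Z_Y$, and unlike the $R_\Omega$ it
has a constant term. So the restrictions of quadratics to $Z_Y$ form a space of
dimension at most
\[
\binom{n+3}{2}-\binom n2-1=3n+2 .
\]
By Carath\'eodory's theorem for cones, every finite measure on $Z_Y$ can be
replaced by one on $Z_Y$ with the same moments and at most $3n+2$ atoms. If
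$e\le1$, the choice $Y=F\oplus E$ proves the claim, since $n\le k-1$.

\emph{Step 4: the case $e\ge2$.} By Step~3 with $Y=F$, the part of $\nu$ with
$\y\in F$ can be replaced by at most $3\dim F+2$ atoms. Suppose that the
remaining part $\nu_1$ is not zero. By Step~2 it is concentrated on the affine
space
\[
\Lambda=\{(t,\y)\in\R^k:(\alpha\I-A)\y=\bb+t\bd\}.
\]
We show that $\dim\Lambda=e+1$. Let $\pi$ be the orthogonal projection onto
$\ker(\alpha\I-A)$. Since $\pi A=\alpha\pi$, this kernel is the orthogonal sum of
$E$ and $\pi F=\operatorname{span}(\pi\bb,\pi\bd)$. On $\Lambda$ we have
$\pi\bb+t\pi\bd=0$. If $\pi\bd=0$, then $\pi\bb=0$, the kernel has dimension $e$,
and $t$ is free. If $\pi\bd\ne0$, the kernel has dimension $e+1$ and $t$ is
constant. In both cases $\dim\Lambda=e+1$.

On $\Lambda\cap\Sp$ we have, with the Moore--Penrose inverse,
\[
Q(t,\y)=P(t)+\alpha(1-t^2)+(\bb+t\bd)^\top(\alpha\I-A)^+(\bb+t\bd).
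\]
This is a quadratic in $t$ alone. By the first assumption in Step~1, $t$ takes at
most three values on the support of $\nu_1$.

The set $\Lambda\cap\Sp$ is a sphere in $\Lambda$. If $t$ is not constant on
$\Lambda$, its level sets are parallel hyperplanes in $\Lambda$. After a
similarity transformation, Lemma~\ref{few} in dimension $e+1$ then replaces
$\nu_1$ by at most $e+4$ atoms. If $t$ is constant, Lemma~\ref{sz} does so with at
most $e+2$ atoms. The moments and the marginal, and hence the cost, are
preserved. Since $e+4\le3e$, the total number of atoms is at most
$3(\dim F+e)+2\le3k-1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take distinct numbers $\alpha_1,\dots,\alpha_{k-1}$ and
$Q(\y)=\sum_j(\alpha_jy_j^2+2y_j)$. Let $g(t)$ be the maximum of $Q$ on the orbit
at $t$. It is continuous on $[-1,1]$. For $0<t<1$ define $\mu(t)>\max_j\alpha_j$
by
\[
S(\mu):=\sum_j(\mu-\alpha_j)^{-2}=1-t^2 .
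\]
The function $\mu(t)$ is analytic and strictly increasing, and it tends to
$\infty$ as $t\to1$. By \eqref{diff}, the unique maximizer on the orbit is given
by $y_j(t)=1/(\mu(t)-\alpha_j)$. Hence $g=\mu\,(1-t^2)+\sum_jy_j$ and
$g'(t)=-2t\mu(t)$. As $g'$ is unbounded, $g$ is not a quadratic on $(0,1)$. So
there is a compact interval $J\subset(0,1)$ on which $g'''$ has no zero.

The $3k-1$ functions
\[
1,\quad t,\quad y_j(t),\quad t\,y_j(t),\quad y_j(t)^2\qquad(j=1,\dots,k-1)
\]
are linearly independent on $J$. Indeed, a linear relation reads
$R_0(\mu)+tR_1(\mu)=0$ with real rational functions $R_0,R_1$. If $R_1\ne0$, then
$1-S=(R_0/R_1)^2$ as rational functions. This is impossible, because $1-S$ is
negative near $\alpha_1$. So $R_0=R_1=0$, and all coefficients vanish by
uniqueness of partial fractions. We can therefore choose inner points
$t_1,\dots,t_{3k-1}$ of $J$ at which the matrix of values of these functions is
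regular. Put $\x_i=(t_i,\y(t_i))$. Then the matrices $\f(\x_i)\f(\x_i)^\top$ are
linearly independent, and the vectors $\f(\x_i)$ span $\R^{k+1}$.

On $J$ put $U_0=g+\varepsilon\prod_i(t-t_i)^2$, with $\varepsilon>0$ so small that
$U_0'''$ has no zero. Extend $U_0$ to a $C^2$ function on $\R$ with constant second
derivative on each side of $J$, and set
\[
U(t)=U_0(t)+K\operatorname{dist}(t,J)^3+2\kappa .
\]
Near the endpoints of $J$ we have $U_0>g$. So for large $K>0$ we have
$U\ge g+2\kappa$ on $[-1,1]$, with equality exactly at the $t_i$. The function
$U''$ strictly decreases to the left of $J$, is strictly monotone on $J$, and
strictly increases to the right. Choose $\kappa$ so large that $U>0$ on $\R$ and
that the symmetric matrix $N$ with
\[
\f^\top N\f=Q(\y)+\kappa(1+\|\x\|^2)
\]
is positive definite. Then $\lambda=1/U$ satisfies (A1), (A5) and (A6).

Take $\beta_0=0$ and $\beta_1=1$. Lemma~\ref{expose} applies with
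$Z=\{\x_1,\dots,\x_{3k-1}\}$ and the matrix $M_0$ of the equally weighted design
on $Z$. By linear independence, no other design on $Z$ has this matrix. So this
design is the only optimal one.
\end{proof}

\section{Summary and Discussion}

The two-orbit structure of Theorem~\ref{old} holds for all invariant criteria
exactly when $(1/\lambda)''$ satisfies (A6). The single function $\Delta$ decides
whether a pole is used and links the two orbits otherwise. For the logit, probit
and complementary log-log models, $k+2$ support points suffice for every
invariant criterion. For $\phi_p$ with $-\infty<p\le0$, Theorem~\ref{support}
states exactly when $k+1$ are enough.

An invertible affine map of the design region acts linearly on $\f$, and so
preserves $D$-optimality and the Loewner order. The results on the $D$-criterion
and Theorem~\ref{general} therefore carry over to every ellipsoid.
Theorem~\ref{general} covers, for example, the $A$-criterion on an ellipsoid,
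which in general is no longer invariant after the ellipsoid is mapped to a ball.

Two questions remain. The intensity function in Theorem~\ref{general}(ii) is
constructed for the purpose, and we do not know whether the logit or probit model
itself can require $3k-1$ points. Also, all our results concern designs with
arbitrary real weights. They yield optimal exact designs when the weights are
multiples of the reciprocal sample size, but they do not solve the exact problem
for other sample sizes.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Biedermann, S., H. Dette, and W. Zhu (2006). Optimal designs for
dose-response models with restricted design spaces. \emph{Journal of the American
Statistical Association 101}, 747--759.
\item Dette, H., X. Liu, and R.-X. Yue (2020). Design admissibility and de la
Garza phenomenon in multi-factor experiments. arXiv:2003.09493.
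\item Fialkow, L. and J. Nie (2010). Positivity of Riesz functionals and
solutions of quadratic and quartic moment problems. \emph{Journal of Functional
Analysis 258}, 328--356.
\item Karlin, S. and W. J. Studden (1966). Optimal experimental designs.
\emph{Annals of Mathematical Statistics 37}, 783--815.
\item Konstantinou, M., S. Biedermann, and A. Kimber (2014). Optimal designs for
two-parameter nonlinear models with application to survival models.
\emph{Statistica Sinica 24}, 415--428.
\item Mor\'e, J. J. and D. C. Sorensen (1983). Computing a trust region step.
\emph{SIAM Journal on Scientific and Statistical Computing 4}, 553--572.
\item Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley.
\item Radloff, M. and R. Schwabe (2018a). Locally $D$-optimal designs for
non-linear models on the $k$-dimensional ball. arXiv:1806.00275.
\item Radloff, M. and R. Schwabe (2018b). Locally $D$-optimal designs for a wider
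class of non-linear models on the $k$-dimensional ball with applications to logit
and probit models. arXiv:1809.08121.
\item Radloff, M. and R. Schwabe (2023). $D$-optimal and nearly $D$-optimal exact
designs for binary response on the ball. arXiv:2301.02859.
\item Sturm, J. F. and S. Zhang (2003). On cones of nonnegative quadratic
functions. \emph{Mathematics of Operations Research 28}, 246--267.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials} (4th ed.). American
Mathematical Society.
\item Yang, M. and J. Stufken (2009). Support points of locally optimal designs
for nonlinear models with two parameters. \emph{Annals of Statistics 37},
518--541.
\end{list}

\end{document}
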